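# Three Power Laws for Stealthy Attack Impact under Randomized Finite-Memory Detectors in Slow Control Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far randomization can lower the impact of stealthy sensor attacks when the detector has $K$ memory states and the mean time between false alarms is at least $\tau$. The answer depends on when the adversary learns the detector's coins. With $m$ sensors, the least expected impact, relative to the gain of the loop, is of order $(\ln\tau/K)^{1/(2m)}$ if each coin is announced before the adversary moves, $(\ln\tau/K)^{1/m}$ if it is revealed one step later, and $\ln\tau/K$ if it stays secret. The upper and lower bounds match up to factors that depend only on $m$ and a shape parameter of the impulse response. They assume Gaussian residuals, a full-rank gain, $K$ above a power of $\ln\tau$, an attack horizon $N$ above a power of $K$, and $\tau\ge N^3$. In this regime, announced coins, which include randomized threshold tuning, give the same power of $K$ as no coins at all.

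**Index Terms.** Networked control systems, stealthy attacks, moving target defense, finite memory.

## I. Introduction

An adversary who controls the sensors of a feedback loop can move the plant without raising an alarm. Urbina et al. [2] proposed to rate a detector by plotting the largest such deviation, the impact, against the mean time between false alarms $\tau$. Stateless $\chi^2$ detectors and stateful CUSUM detectors are compared in [2], [3].

Anand, Hassan and Sandberg [1] asked whether this trade-off improves when the threshold of either detector is drawn at random. They gave conditions for the impact to be concave in $\tau$. Random thresholds also appear in [4], and random sensor selection in [5].

### A. Motivation

The operator in [1] has two resources, memory and randomness, but only the threshold is randomized. We ask whether one resource can replace the other. We fix the number of detector states, allow every part of the update to be random, and minimize the impact over all such detectors.

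The closest earlier work is on finite-memory inference, surveyed in [10]. Hellman and Cover found the best randomized $K$-state test of two hypotheses [6] and showed that coins can save memory [7]. Estimation and prediction are treated in [8], [9]. Recent papers study Gaussian means [12] and binary testing against an adversary who sees the machine's state [11]. In streaming, coins revealed one step late form the white-box model [13], and deterministic and robust randomized algorithms are compared in [14]. To our knowledge, none of these works treats attack impact or gives the dimension-dependent rates below.

For loops that are slow compared with the memory size, and for sufficiently large $K$, our contributions are as follows.

1. We prove lower bounds on the impact for every $K$-state detector with announced or delayed coins.
2. We give CUSUM-type detectors that attain both rates.
3. We determine the rate for secret coins. Its exponent does not depend on the number of sensors.
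4. For one sensor, an impulse response of constant sign, and $\ln K\ll\ln\tau\ll K$, we find the leading constant for delayed and secret coins. It is the same for both.

Section II states the problem, Section III gives the results, and Section IV concludes. All proofs are in the appendix.

*Notation:* $Z\sim\mathcal N(0,I_m)$, and $\mathbf 1$ is the all-ones vector. Vector inequalities hold entrywise, and $\operatorname{sgn}0=0$. For a set, $|\cdot|$ is its cardinality or volume. We write $X\lesssim Y$ if $X\le cY$ for an absolute constant $c$. Throughout, $\tau\ge3$, $\ell=\ln\tau$ and $R=2\sqrt\ell$.

## II. Problem Formulation

### A. System description

We use the loop of [1]: a linear plant $(A,B,C)$ with $n$ states, $m$ sensors and Gaussian noise, a steady-state Kalman filter with gain $L$, and feedback $u=-F\hat x$. Let $\Sigma_r\succ0$ be the residual covariance and $r[k]$ the whitened residual. Without attack, the $r[k]$ are i.i.d. $\mathcal N(0,I_m)$.

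A *$K$-state detector* consists of a set $\mathcal S$ with $|\mathcal S|\le K$, an initial state, and a Borel update
$$s[k+1]=\delta(s[k],r[k],\theta[k])\in\mathcal S\cup\{\text{alarm}\}.$$
The coins $\theta[k]$ are i.i.d. uniform on $[0,1]$ and independent of the noise. One coin can be split into several independent ones.

Let $T$ be the first $k$ with $s[k]=\text{alarm}$. The detector restarts after each alarm. We call it *feasible* if $\mathbb ET\ge\tau$ from the initial state when there is no attack.

A $\chi^2$ detector with an independently redrawn threshold has $K=1$. A CUSUM detector stored in $j$ bits has $K=2^j$.

### B. Adversarial description

*a) Attack policy.* As in [1], the adversary replaces the residual by a signal of its choice, $r[k]=a[k]$. Starting from zero, the induced state and estimation error obey
$$x_a[k+1]=(A-BF)x_a[k]+BFe_a[k],\qquad e_a[k+1]=Ae_a[k]-L\Sigma_r^{1/2}a[k].$$
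Hence $x_a[N]=H\mathbf a=\sum_{k=0}^{N-1}H_ka[k]$ for matrices $H_k\in\mathbb R^{n\times m}$.

*b) Adversarial knowledge.* The adversary knows $H$ and $\delta$. We distinguish three information patterns.

- *Announced coins:* $a[k]$ may depend on $\theta[0],\dots,\theta[k]$. This covers the setting of [1], where the threshold in force is known.
- *Delayed coins:* $a[k]$ may depend on $\theta[0],\dots,\theta[k-1]$. The adversary still knows the current state $s[k]$.
- *Secret coins:* the sequence $\mathbf a$ does not depend on the coins.

*c) Adversarial objectives.* The impact of a detector is
$$\sup\ \mathbb E\big[\|H\mathbf a\|_\infty\,1\{T>N\}\big].\tag{1}$$
The supremum is over the allowed measurable policies and over the detector state at the start of the attack. For a detector without coins, (1) is the largest deviation caused by an attack that raises no alarm, as in [1].

Let $\mathbb I_{\rm ann}\ge\mathbb I_{\rm del}\ge\mathbb I_{\rm sec}$ be the infima of (1) over feasible $K$-state detectors under the three patterns. Let $\mathbb I_{\rm det}\ge\mathbb I_{\rm ann}$ be the infimum over those that use no coins.

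**Problem 1.** Determine how these quantities depend on $K$, $\tau$ and $m$. ◁

Let $h_{ik}^T$ be row $i$ of $H_k$, with $h_{i,-1}=h_{iN}=0$, and let $G=\sum_kH_k$. Define
$$\sigma=\min_{\|\mu\|_\infty=1}\|G\mu\|_\infty,\qquad \|H\|=\max_i\sum_k\|h_{ik}\|_1,\qquad \kappa=\frac N\sigma\max_i\sum_{k=0}^N\|h_{ik}-h_{i,k-1}\|_1 .$$
Thus $\sigma$ is the smallest gain for a constant attack, and $\kappa$ measures how fast the impulse response varies on the scale of the horizon. The following assumption holds throughout.

**Assumption 2.1.** $G$ has rank $m$, that is, $\sigma>0$. ◁

It follows that $m\le n$ and
$$\|h_{ik}\|_1\le\frac{\kappa\sigma}{2N},\qquad \sigma\le\|H\|\le\frac{\kappa\sigma}2.\tag{2}$$

The next assumption is used only where stated. It says that the loop is slow compared with the memory size, and that false alarms are rare on the scale of an attack. Here $c_0$ is a sufficiently large absolute constant.

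**Assumption 2.2.** $N\ge(c_0n\kappa K\ell)^6$ and $\tau\ge N^3$. ◁

**Example 2.1.** Take $m$ identical decoupled scalar loops with $A=e^{-1/N}$, $A-BF=e^{-2/N}$ and $L\neq0$. Then $H_{N-1-j}$ is a fixed multiple of $(e^{-j/N}-e^{-2j/N})I_m$. Hence $\|H\|=\sigma$, and $\kappa\to(1-e^{-1})^{-2}\approx2.5$ as $N\to\infty$. For large $N$, Assumption 2.2 holds with $\tau=N^3$ and every $K\le N^{1/7}$. ◁

## III. Results and Discussion

### A. Announced and delayed coins

#### 1) Main results

We first bound the impact of every detector from below, and then show that both rates are attained.

**Theorem 3.1 (Lower bounds).** There is an absolute constant $\tau_0$ such that, if $K\ge\ell$ and $\tau\ge\max\{\tau_0,(m\kappa NK^{1/m})^2\}$, then
$$\mathbb I_{\rm ann}\ge10^{-3}\sigma\Big(\frac\ell K\Big)^{1/(2m)},\qquad \mathbb I_{\rm del}\ge10^{-3}\sigma\Big(\frac\ell K\Big)^{1/m}.\qquad\square$$

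Assumption 2.2 implies the condition on $\tau$.

**Theorem 3.2 (Upper bounds).** Let Assumption 2.2 hold and let $K\ge\ell(c_0\ell)^m$. Then
$$\mathbb I_{\rm ann}\lesssim\sqrt{\ln(2m)}\,\|H\|\Big(\frac\ell K\Big)^{1/(2m)},\qquad \mathbb I_{\rm del}\lesssim\ln(2m)\,\|H\|\Big(\frac\ell K\Big)^{1/m},$$
and $\mathbb I_{\rm det}\lesssim\|H\|\sqrt\ell\,K^{-1/(2m)}$. □

#### 2) Discussion

By (2), the bounds for announced and delayed coins match up to factors that depend only on $m$ and $\kappa$. Under the hypotheses of Theorem 3.2, we also have
$$\mathbb I_{\rm det}/\mathbb I_{\rm ann}\lesssim\kappa\,\ell^{1/2-1/(2m)}.$$
So announced switching of thresholds, biases, or even the whole update rule cannot change the power of $K$. For one sensor, it gains at most a factor of order $\kappa$.

Revealing each coin one step later doubles the exponent, although the adversary still sees the detector's entire memory.

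The constructions explain the difference. A CUSUM register with bias $b$ needs a range of order $1/b$. If the adversary can predict the rounding, it can exploit the rounding error at every step. The grid must then have spacing of order $b$, which costs about $b^{-2}$ levels per sensor. Unbiased random rounding permits a coarse grid with about $b^{-1}$ levels. Theorem 3.1 shows that no joint encoding of the sensors improves either exponent.

### B. Secret coins

#### 1) Main results

**Theorem 3.3.** Let Assumption 2.2 hold and let $K\ge c_0m\ell$. Then
$$\sigma\,\frac\ell K\lesssim\mathbb I_{\rm sec}\lesssim m\|H\|\,\frac\ell K.\qquad\square$$

**Theorem 3.4 (One sensor).** Consider a sequence of problems that satisfy Assumption 2.2, with $m=1$, $\|H\|=\sigma$, and bounded $n$ and $\kappa$. If $\ln K=o(\ell)$ and $\ell=o(K)$, then both $\mathbb I_{\rm del}$ and $\mathbb I_{\rm sec}$ equal
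$$(1+o(1))\sqrt{\frac2\pi}\;\sigma\,\frac{\ln(\tau/N)}K.\qquad\square$$

For $m=1$, the condition $\|H\|=\sigma$ holds whenever no row of $H$ changes sign.

#### 2) Discussion

In the setting of Theorem 3.4, hiding the coins for more than one step gains nothing to first order. With several sensors, secrecy lets a single register move among the sensors unobserved.

For instance, take Example 2.1 with $K=m^2$, $N=m^{30}$ and $\tau=N^3$, and let $m\to\infty$. With these $2\log_2m$ bits, $\mathbb I_{\rm sec}/\sigma\lesssim(\ln m)/m$ tends to zero. By Theorem 3.1, $\mathbb I_{\rm del}/\sigma$ stays bounded away from zero.

## IV. Conclusions

For slow loops, and in the stated ranges of $K$ and $\tau$, the least impact decays with the memory size as $K^{-1/(2m)}$, $K^{-1/m}$ or $K^{-1}$, according to whether the coins are announced, delayed or secret. These are scaling laws, and the constants in the hypotheses are far from practical values. Two questions remain open: the exact power of $\ell$ in $\mathbb I_{\rm det}$ for $m\ge2$, and the exact dependence of $\mathbb I_{\rm sec}$ on $m$.

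# Appendix

## A.1 Proof of Theorem 3.1

We first show that the states of a detector with small impact can be placed in $\mathbb R^m$ so that they follow the running sum of the residuals. We then build a convex function that drifts upward along this process when there are too few states, which forces an early false alarm. The use of a convex function with a prescribed gradient image is modeled on the Alexandrov–Krylov estimate for diffusions [17].

Put $W=\kappa NR$ and $\gamma(r)=(W+\|r\|_\infty)1\{\|r\|_\infty>R\}$. Gaussian tail bounds and $\tau\ge4m^2$ give
$$\mathbb P(\|Z\|_\infty>R)\le\frac m{\tau^2}\le\frac1{2\tau},\qquad \mathbb E\gamma(Z)\le\frac{(W+1)m}{\tau^2}\le\frac W\tau.\tag{3}$$

**Lemma A.1.** Suppose a detector has impact at most $\sigma\beta$. Then there is a map $V:\mathcal S\cup\{\text{alarm}\}\to[-W,0]^m$ with the following property for all $s\in\mathcal S$ and $r\in\mathbb R^m$.

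For delayed coins,
$$\mathbb E_\theta V(\delta(s,r,\theta))\ge V(s)+r-(\beta+\gamma(r))\mathbf 1.\tag{4}$$
For announced coins, there is a bounded $v(s,\theta)\in\mathbb R^m$ such that
$$\mathbb E_\theta v(s,\theta)\ge V(s),\qquad V(\delta(s,r,\theta))\ge v(s,\theta)+r-(\beta+\gamma(r))\mathbf 1.\tag{5}$$

*Proof.* Fix a sensor $j$, and let $\mathcal F_k$ be generated by $\theta[0],\dots,\theta[k-1]$. Define
$$U(s)=\sup\ \mathbb E\sum_{k<T'}(a_j[k]-\beta),\qquad U(\text{alarm})=0.$$
The supremum is over policies started at $s$ with $\|a[k]\|_\infty\le R$, and over bounded $(\mathcal F_k)$-stopping times $T'\le T$. Taking $T'=0$ gives $U\ge0$.

We show that $U\le W$. By the Hahn–Banach theorem, there is a vector $y$ with $\|y\|_1\le1/\sigma$ and $y^TG\mu=\mu_j$ for all $\mu$. Set $a[k]=0$ outside $0\le k<T'$, and let $Y_k=y^T\sum_{t=0}^{N-1}H_ta[k+t]$. Then
$$\sum_{k<T'}a_j[k]=\sum_{k=1-N}^{T'-1}Y_k,\qquad |Y_k|\le\kappa R/2.$$
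At most $2N$ of these terms have $k<0$ or $T\le k+N$, and together they contribute at most $W$. On $\{0\le k<T'\}$, the continuation of the policy from time $k$ is an allowed attack from $s[k]$. Therefore
$$\mathbb E[Y_k1\{T>k+N\}\mid\mathcal F_k]\le\beta .$$
The remaining terms thus have total expectation at most $\beta\,\mathbb ET'$, and $U\le W$.

Put $V_j=-U$. Consider playing one input $r$ with $\|r\|_\infty\le R$ and then continuing nearly optimally. For delayed coins, this gives $U(s)\ge r_j-\beta+\mathbb E_\theta U(\delta(s,r,\theta))$, which is (4) for such $r$.

For announced coins, $r$ may depend on $\theta$, and nearly optimal measurable selections exist [22, Ch. 7]. This gives (5) for such $r$, with
$$v_j(s,\theta)=\beta+\inf_{\|r\|_\infty\le R}\big[V_j(\delta(s,r,\theta))-r_j\big]\le\beta.$$
For $\|r\|_\infty>R$, both inequalities follow from $-W\le V_j\le0$ and $v_j\le\beta$. ∎

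Let $\Lambda=\tau^{1/4}$ and
$$\mathcal C=\{p\in\mathbb R^m:\ 1\le p_1\le\Lambda,\ \ p_1\le p_j\le2p_1\text{ for }j\ge2\}.$$
Call $\psi$ *admissible* if $\psi(x)=\max_{p\in\mathcal C}(p^Tx-\varphi(p))$ for some continuous $\varphi$. Such a function is convex and nondecreasing in each coordinate. It has a subgradient in $\mathcal C$ at every point, and it is $2m\Lambda$-Lipschitz for $\|\cdot\|_\infty$.

We use two known facts. Write $h_{\mathcal A}(x)=\max_{p\in\mathcal A}p^Tx$.

**(F1)** [18], [19]. Let $\nu$ have a positive continuous density on a convex body, and let $x_1,\dots,x_J$ be distinct points. There are weights $w_j$ such that the $J$ cells on which $p^Tx_j-w_j=\max_k(p^Tx_k-w_k)$ have equal $\nu$-measure.

**(F2)** Urysohn's inequality [20]. For a compact convex $\mathcal A\subset\mathbb R^m$, the mean of $h_{\mathcal A}$ on the unit sphere is at least $(|\mathcal A|/|\mathcal B|)^{1/m}$, where $\mathcal B$ is the unit ball. Since $|\mathcal B|^{1/m}\le\sqrt{2\pi e/m}$ and $\mathbb E\|Z\|_2\ge\sqrt{2m/\pi}$, it follows that $\mathbb Eh_{\mathcal A}(Z)\ge m|\mathcal A|^{1/m}/6$.

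**Lemma A.2.** Let $0<b\le1$, and let $\mathcal X\subset\mathbb R^m$ be a finite set with $|\mathcal X|(240b)^m\le\ln\Lambda$. Then some admissible $\psi$ satisfies
$$\mathbb E\psi(x+Z-b\mathbf 1)\ge\psi(x)+mb\qquad\text{for all }x\in\mathcal X.$$

*Proof.* We may assume that $\mathcal X$ is nonempty. The measure $\nu(dp)=p_1^{-m}dp$ gives $\mathcal C$ mass $\ln\Lambda$. Apply (F1) to $\mathcal X$ and take $\varphi(p)=\max_k(p^Tx_k-w_k)$.

If $\mathcal A$ is the cell of $x$, then $\psi(x+y)\ge\psi(x)+h_{\mathcal A}(y)$ for all $y$, and $\nu(\mathcal A)\ge(240b)^m$. It remains to show that $\mathbb Eh_{\mathcal A}(Z-b\mathbf 1)\ge mb$. Let $p^-$ and $p^+$ minimize and maximize $p_1$ on $\mathcal A$.

*Case 1: $p_1^+\ge2^{8m}p_1^-$.* Use $p^+$ on the event $\{Z\ge2\cdot\mathbf 1\}$, which has probability at least $50^{-m}$. Use $p^-$ elsewhere. This gives
$$\mathbb Eh_{\mathcal A}(Z-b\mathbf 1)\ge50^{-m}mp_1^+-4mp_1^-\ge m\ge mb.$$

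*Case 2: $p_1^+<2^{8m}p_1^-$.* The cell is covered by $8m$ slabs $\{z\le p_1\le2z\}$ with $z\ge1$. Its part $\mathcal A'$ in one of them has $\nu(\mathcal A')\ge(240b)^m/(8m)\ge(30b)^m$. Hence $|\mathcal A'|\ge(30zb)^m$. On $\mathcal A'$ we have $p^T\mathbf 1\le4mz$, so (F2) gives
$$\mathbb Eh_{\mathcal A}(Z-b\mathbf 1)\ge5mzb-4mzb\ge mb.\qquad∎$$

*Proof of Theorem 3.1.* Let $\sigma\beta$ be the claimed lower bound, so that $\beta\le10^{-3}$. Suppose that a feasible detector has impact at most $\sigma\beta$, and take $V$ from Lemma A.1. We will find an admissible $\psi$ such that, for all $s\in\mathcal S$,
$$\mathbb E\psi\big(V(\delta(s,Z,\theta))\big)\ge\psi(V(s))+d,\qquad d=m\beta-2m\Lambda W/\tau.\tag{6}$$

This suffices. The values of $\psi\circ V$ differ by at most $2m\Lambda W$. If $d>0$, optional stopping gives $d\,\mathbb ET\le2m\Lambda W$. For either sign of $d$, it follows that
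$$\beta\le4\Lambda W/\tau=8\kappa N\sqrt\ell\,\tau^{-3/4}\le8\sqrt\ell\,\tau^{-1/4}K^{-1/m}.$$
For $\tau\ge\tau_0$, this contradicts $\beta\ge10^{-3}K^{-1/m}$.

**Delayed coins.** Here $K(240\beta)^m\le\ell/4=\ln\Lambda$. Apply Lemma A.2 with $\mathcal X=V(\mathcal S)$ and $b=\beta$. Jensen's inequality in $\theta$, followed by (4) and (3), gives (6).

**Announced coins.** Define
$$\Omega=\{V(s')+\beta\mathbf 1-\xi:\ s'\in\mathcal S\cup\{\text{alarm}\},\ \xi\ge0,\ \|\xi\|_1\le6m\beta\}.$$
This is a union of at most $K+1$ simplices, so
$$|\Omega|\le(K+1)(6m\beta)^m/m!\le K(33\beta)^m.$$
Call $v\in\mathbb R^m$ *dense* if $\mathbb P(v+Z\in\Omega)\ge1/4$. Let $\mathcal X$ consist of the points of $\frac12\mathbb Z^m$ within $\|\cdot\|_\infty$-distance $1/2$ of a dense point.

*Step 1: Choice of $\psi$.* If $\|x-v\|_\infty\le1/2$, then $\|y-x\|_2^2\le2\|y-v\|_2^2+m/2$. Every $x\in\mathcal X$ therefore satisfies
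$$\frac14\le(2\pi)^{-m/2}e^{m/8}\int_\Omega e^{-\|y-x\|_2^2/4}\,dy.$$
Sum over $x$, using $\sum_{t\in\mathbb Z/2}e^{-(u-t)^2/4}\le1+4\sqrt\pi$ in each coordinate. This yields
$$|\mathcal X|\le4(3.7)^m|\Omega|\le K(500\beta)^m.$$
Thus $|\mathcal X|(480\beta)^m\le K(500\beta)^{2m}=4^{-m}\ell\le\ln\Lambda$. Lemma A.2, applied to $2\mathcal X$ with $b=2\beta$, gives a function $\tilde\psi$. Then $\psi(x)=\tilde\psi(2x)/2$ is admissible, and
$$\mathbb E\psi(x+Z/2-\beta\mathbf 1)\ge\psi(x)+m\beta\qquad(x\in\mathcal X).\tag{7}$$

Now fix $s$ and $\theta$. Write $v=v(s,\theta)$ and $V'=V(\delta(s,Z,\theta))$. We show that $\mathbb E\psi(V')\ge\psi(v)+d$.

*Step 2: $v$ is dense.* Round the coordinates of $v$ independently and without bias to neighboring points of $\frac12\mathbb Z$. The result $Y$ lies in $\mathcal X$, and we take it independent of $Z$.

Each $Y_j-v_j$ is centered and lies in $[-\frac12,\frac12]$. Moreover, $\frac12\operatorname{sgn}Z_j=\mathbb E[\sqrt{\pi/8}\,Z_j\mid\operatorname{sgn}Z_j]$. So for every convex $f$,
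$$\mathbb Ef(Y_j-v_j)\le\mathbb Ef(\tfrac12\operatorname{sgn}Z_j)\le\mathbb Ef(\sqrt{\pi/8}\,Z_j)\le\mathbb Ef(\tfrac{\sqrt3}2Z_j).$$
Split $Z$ into independent Gaussian parts with variances $3/4$ and $1/4$, and apply this inequality one coordinate at a time. With (7) and Jensen's inequality, we obtain
$$\mathbb E\psi(v+Z-\beta\mathbf 1)\ge\mathbb E\psi(Y+Z/2-\beta\mathbf 1)\ge\mathbb E\psi(Y)+m\beta\ge\psi(v)+m\beta.$$
The claim now follows from (5) and (3).

*Step 3: $v$ is not dense.* Put $\xi=V'-v-Z+\beta\mathbf 1$. By (5), $\xi\ge-\gamma(Z)\mathbf 1$. With probability at least $1/2$, both $\|Z\|_\infty\le R$ and $v+Z\notin\Omega$ hold. On that event, $\xi\ge0$ and $\|\xi\|_1>6m\beta$. For a subgradient $p\in\mathcal C$ of $\psi$ at $v$, we get
$$\mathbb E\psi(V')-\psi(v)\ge\mathbb Ep^T\xi-\beta p^T\mathbf 1\ge3m\beta p_1-2m\Lambda W/\tau-2m\beta p_1\ge d.$$

Finally, convexity, monotonicity and (5) give $\mathbb E_\theta\psi(v(s,\theta))\ge\psi(V(s))$. Averaging over $\theta$ proves (6). ∎

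## A.2 Proof of Theorem 3.2

**Registers.** Our detectors use rounded versions of a one-register two-sided CUSUM in the style of Crosier [15]. Saving memory by random increments goes back to Morris [16].

Every detector below raises an alarm whenever $\|r[k]\|_\infty>R$. A register holds an integer $S\in[-M,M]$ and has a bias $b\in(0,1]$ and a spacing $\Delta$. On a scalar input $r$, it computes $y=(r-b\operatorname{sgn}S)/\Delta$ and adds an integer $X$ to $S$ by one of two rules.

- *Nearest rounding:* $\Delta=b$ and $X=\lfloor y+1/2\rfloor$. Put $\lambda=b^2$ and $\varepsilon=9b^2$.
- *Random rounding:* $\Delta\ge R+1$ and $X=\lfloor y+u\rfloor$, where $u$ is a fresh uniform coin. Put $\lambda=\ln(1+\sqrt{2\pi}\,b)\ge b$ and $\varepsilon=9b^2/\Delta$.

With $\zeta=\Delta(y-X)$, we have
$$r=\Delta X+b\operatorname{sgn}S+\zeta.\tag{8}$$
Nearest rounding gives $|\zeta|\le b/2$. For random rounding with delayed or secret coins, the errors $\zeta$ are martingale differences with variance at most $\Delta(R+1)$. We set them to zero after an alarm, and at a step whose input exceeds $R$.

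**Lemma A.3.** If $r$ is standard Gaussian conditioned on $|r|\le R$, then $\mathbb E\cosh\lambda(S+X)\le\cosh\lambda S+\varepsilon$.

*Proof.* It suffices to show that $\mathbb Ee^{\pm\lambda X}\le1+\varepsilon$ for all $S$, and that $\mathbb Ee^{\lambda X}\le1$ for $S>0$. The case $S<0$ is symmetric.

For nearest rounding, use $\mathbb Ee^{tr}\le e^{t^2/2}$. The bound $\pm X\le\pm r/b+3/2$ gives $\mathbb Ee^{\pm\lambda X}\le e^{2b^2}\le1+\varepsilon$. For $S>0$, the bound $X\le r/b-1/2$ gives $\mathbb Ee^{\lambda X}\le1$.

For random rounding, $|y|\le1$. Hence $X=\pm1$ with conditional probabilities $y^\pm$, and $X=0$ otherwise. It follows that
$$\mathbb Ee^{\pm\lambda X}-1\le\lambda|\mathbb EX|+(e^\lambda-1-\lambda)\mathbb E|X|\le(\sqrt{2\pi}+2\pi)b^2/\Delta\le\varepsilon.$$
For $S>0$, we have $\mathbb Ey^--\mathbb Ey^+=b/\Delta$ and $\mathbb Ey^+\le1/(\sqrt{2\pi}\Delta)$. Thus $\mathbb Ey^-\ge e^\lambda\mathbb Ey^+$, which is equivalent to $\mathbb Ee^{\lambda X}\le1$. ∎

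We use three elementary observations.

**(O1)** Let $\Phi\ge0$ be a function of the detector state that is $0$ initially and $1$ at the alarm. Suppose that, without attack and conditionally on $\|r\|_\infty\le R$, its expected increase per step is at most $1/(2\tau)$. By (3), its unconditional drift is at most $1/\tau$. Optional stopping then shows that the detector is feasible.

**(O2)** If $\|z[k]\|_\infty\le D$ for all $k$, summation by parts gives
$$\Big|\sum_kh_{ik}^T(z[k+1]-z[k])\Big|\le D\kappa\sigma/N$$
over any interval of times. The same bound holds for scalar $z$ with weights $\|h_{ik}\|_1$.

**(O3)** If $\mathbb EY_i^2\le D^2$ for $i=1,\dots,n$, then $\mathbb E\max_i|Y_i|\le D\sqrt n$.

**Construction.** Use one register per sensor and a counter $c\in\{0,\dots,Q-1\}$, all initially zero. Each step has three stages.

1. With probability $q=b/(2M\Delta)$, decrease $c$ by one if it is positive.
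2. Update all registers.
3. If some register has left $[-M,M]$, reset all registers to zero and increase $c$ by one. Raise an alarm if $c=Q$.

Take $Q=\lceil\log_2(2\tau)\rceil\le2\ell$, and let $M$ be the largest integer with $Q(2M+1)^m\le K$. Then $M\ge(K/\ell)^{1/m}/8\ge c_0\ell/8$. Put $\alpha=10\ln(2m)$.

For announced coins, use nearest rounding with $b=\sqrt{\alpha/M}$. For delayed coins, use random rounding with $b=\alpha/M$ and $\Delta=R+1$. In both cases $b\le1$, $|X|\le M$ and $\lambda M\ge\alpha$.

**Feasibility.** Let
$$\Phi_0=\sum_j\frac{\cosh\lambda S_j-1}{\cosh\lambda M-1}.$$
In both cases $m\varepsilon=36m\alpha\cdot q/2$, and $\cosh\alpha-1\ge512m^{10}-1\ge36m\alpha$. By Lemma A.3, stage 2 raises $\Phi_0$ by at most $q/2$ in expectation.

Now let $\Psi=2^c(1+\Phi_0)$. Stage 3 cannot increase $\Psi$, because $\Phi_0\ge1$ at an overflow. If $c>0$, the expectation of $\Psi$ after stages 1 and 2 is at most
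$$(1-q/2)\,2^c(1+\Phi_0+q/2)\le\Psi.$$
If $c=0$, it is at most $\Psi+q/2$. Hence (O1) applies to $\Phi=(\Psi-1)/(2^Q-1)$.

**Impact.** On $\{T>N\}$, equation (8) gives
$$a[k]=\Delta(S[k+1]-S[k])+b\operatorname{sgn}S[k]+\zeta[k]+o[k],$$
where $o[k]$ is the content discarded at a reset. Let $D[k]$ be the Bernoulli$(q)$ coin of stage 1. Then
$$\|o[k]\|_\infty\le2M\Delta\,(c[k+1]-c[k]+D[k]).$$

Multiply by $h_{ik}^T$ and sum over $k$. The bias term contributes at most $b\|H\|$. So does the mean of $D[k]$, since $2M\Delta q=b$. Under nearest rounding, $\zeta$ contributes at most $b\|H\|/2$.

Bound the increments of $S$ and $c$ by (O2). Bound the martingale terms by (2) and (O3); these are $D[k]-q$ and, under random rounding, $\zeta[k]$. The impact is then at most
$$\tfrac52b\|H\|+5MQ\Delta\kappa\sigma\sqrt{n/N}.$$
Since $MQ\le K$ and $\Delta\le3\sqrt\ell$, Assumption 2.2 bounds the second term by $\sigma/K\le b\|H\|$. This proves the first two bounds.

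**No coins.** Use nearest rounding, omit the counter, and raise an alarm at the first overflow. Let $M$ be the largest integer with $(2M+1)^m\le K$, and put $b=\sqrt{2\ell/M}$. The drift of $\Phi_0$ is at most $9m/(\tau^2/2-1)\le1/(2\tau)$, so (O1) gives feasibility. By (8) and (O2), the impact is at most $\frac32b\|H\|+\sigma/K$. ∎

## A.3 Proof of Theorem 3.3

**Lower bound.** We adapt the bounded likelihood ratio argument of [6], using a tree formula as in [8].

**(F3)** [21, Ch. 6, §3]. Consider a Markov chain with $K'$ transient states and one absorbing state. The mean absorption time from a given state is $P_1/P_2$, where $P_1$ and $P_2$ are fixed homogeneous polynomials in the transition probabilities between distinct states. They have nonnegative coefficients and degrees $K'-1$ and $K'$, respectively.

Put
$$\ell_0=\ln\frac\tau{N\kappa^2K^2}\in[\ell/2,\ell],\qquad\eta=\tanh(\ell_0/K).$$
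Consider two i.i.d. attacks, with densities $1\pm\eta\operatorname{sgn}r_1$ relative to $\mathcal N(0,I_m)$. We claim that for one of them, and some starting state,
$$\mathbb P(T\le N)\le(\kappa K)^{-2}.\tag{9}$$

If the alarm is unreachable from some state without attack, it is also unreachable under both attacks, and (9) holds. Otherwise (F3) applies. Each nominal transition probability $w$ changes to values $w_\pm$ with $w_++w_-=2w$ and $|w_\pm-w|\le\eta w$. In particular, $w_+w_-\ge(1-\eta^2)w^2$.

The Cauchy–Schwarz inequality gives $P_1^+P_1^-\ge(1-\eta^2)^{K'-1}P_1^2$. Also $P_2^\pm\le(1+\eta)^{K'}P_2$. The mean alarm times $\tau_\pm$ from the initial state therefore satisfy
$$\tau_+\tau_-\ge\tau^2\Big(\frac{1-\eta}{1+\eta}\Big)^K=(N\kappa^2K^2)^2.$$
Choose the attack with the larger mean time. Start it from the state whose mean alarm time $t^*$ is largest, so that $t^*\ge N\kappa^2K^2$. The Markov property gives $t^*\le N+\mathbb P(T>N)\,t^*$, which proves (9).

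Choose $i$ with $|G_{i1}|\ge\sigma$, and let $Y=(H\mathbf a)_i$. Then $|\mathbb EY|\ge\sigma\eta\sqrt{2/\pi}$. Each attack coordinate has second moment one, so $\mathbb EY^2\le\|H\|^2\le\kappa^2\sigma^2$. By (9), $\mathbb E[|Y|1\{T\le N\}]\le\sigma/K$.

The attack is independent of the coins, so its expected payoff is an average of payoffs of fixed sequences. Hence
$$\mathbb I_{\rm sec}\ge\sigma\Big(\sqrt{2/\pi}\,\tanh\frac{\ell_0}K-\frac1K\Big)\gtrsim\sigma\frac\ell K.\tag{10}$$

**Upper bound.** The detector stores a sensor index $J$ and one register with random rounding, initially zero. It feeds $r_J$ to the register and raises an alarm at an overflow. After each step, with probability $\rho=N^{-1/3}$, it resets the register and redraws $J$ uniformly.

Let $M$ be the largest integer with $m(2M+1)\le K$. Put $\Delta=R+1$ and $b=2\ell/M\le8m\ell/K$. Then $\lambda M\ge2\ell$, and resets do not increase $\cosh\lambda S$. Lemma A.3 and (O1), with $\Phi=(\cosh\lambda S-1)/(\cosh\lambda M-1)$, give feasibility.

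Fix an attack. We may assume $\|a[k]\|_\infty\le R$ for all $k$. Let the index process $J[k]$ continue after any alarm. For a row $i$, define
$$f_k(j)=m(h_{ik})_ja_j[k]-h_{ik}^Ta[k],\qquad g_k(j)=m|(h_{ik})_j|-\|h_{ik}\|_1.$$
Both functions average to zero over $j$, and both are bounded by $D=mR\kappa\sigma/N$. For $t\ge k$,
$$\mathbb E\big[f_t(J[t])\mid J[k]\big]=(1-\rho)^{t-k}f_t(J[k]).$$
So $\mathbb E(\sum_kf_k(J[k]))^2\le2ND^2/\rho$ for every starting index, and the same holds for $g$.

On $\{T>N\}$, equation (8) gives
$$(H\mathbf a)_i=-\sum_kf_k(J[k])+m\sum_k(h_{ik})_{J[k]}\big(\Delta X[k]+b\operatorname{sgn}S[k]+\zeta[k]\big).$$
The bias term has absolute value at most $b\|H\|+|\sum_kg_k(J[k])|$. By (O2), the $X$ terms contribute at most $mM\Delta\kappa\sigma/N$ on each stretch between redraws. The expected number of stretches is at most $2\rho N$. The $\zeta$ terms form a martingale with second moment at most $ND^2$.

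By (O3), the impact is at most
$$b\|H\|+O\big(mR\kappa\sigma(K+\sqrt n)N^{-1/3}\big).$$
Assumption 2.2 bounds the second term by $\sigma/K$, which completes the proof. ∎

## A.4 Proof of Theorem 3.4

The hypotheses imply $\ell\to\infty$, $\ln(\tau/N)\ge2\ell/3$ and $\ell_0=\ln(\tau/N)-o(\ell)$. The first inequality in (10) therefore gives the lower bound for $\mathbb I_{\rm sec}$.

For the upper bound on $\mathbb I_{\rm del}$, use one register with random rounding, and raise an alarm at an overflow. Take
$$M=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad\Delta=\frac N{(n\kappa K\ell)^2}\ge R+1,$$
and choose $b$ so that $\lambda M=\ln(\tau/\Delta)+5$. Then
$$b=\frac{e^\lambda-1}{\sqrt{2\pi}}=(1+o(1))\sqrt{\frac2\pi}\,\frac{\ln(\tau/N)}K\to0.$$

By Lemma A.3, the drift of $(\cosh\lambda S-1)/(\cosh\lambda M-1)$ is at most $(9/\Delta)/(74\tau/\Delta-1)\le1/(2\tau)$. So the detector is feasible by (O1). By (8), (O2) and (O3), its impact under delayed coins is at most
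$$b\|H\|+\frac{M\Delta\kappa\sigma}N+\kappa\sigma\sqrt{\frac{n\Delta(R+1)}N}=b\sigma+O(\sigma/K).$$
Since $1/K=o(b)$ and $\mathbb I_{\rm sec}\le\mathbb I_{\rm del}$, the theorem follows. ∎
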